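# Translation Synchronization with Exact Thresholds via Negative Cycle Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 1D translation synchronization on an arbitrary graph with $m$ arbitrary rational measurements. Each measurement has an inlier interval, and the aim is to find coordinates that reject as few measurements as possible. With one-sided intervals allowed, this is the problem of deleting a cheapest set of arcs from a weighted digraph so that no negative cycle remains. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O(m^\varepsilon)$-approximation. In quasi-polynomial time the ratio drops to $\exp(O(\sqrt{\log m\log\log m}))$. The intervals are never enlarged, and the ratio does not depend on the size of the numbers. The same ratios hold for the truncated least squares objective. They also hold for all unimodal losses with computable sublevel sets, provided the optimum is zero or lies in a given exponential range. The results are theoretical: the exponent of the running time grows as $1/\varepsilon$.

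## 1 Introduction

In 1D translation synchronization, a graph on $n$ nodes carries $m$ measur$\vphantom{x}$ements $t_{ij}$ of the differences $x_i-x_j$ of unknown coordinates. Some of the measurements are outliers. Given closed inlier intervals $I_{ij}$ and prices $c_{ij}\in(0,\infty]$, the basic task is to

$$\text{minimize}\quad \sum_{(i,j)} c_{ij}\,\mathbf 1[\,x_i-x_j-t_{ij}\notin I_{ij}\,]. \tag{1}$$

Huang, Liang, Bajaj and Huang [1] proposed TranSync, which alternates between least squares and the removal of large residuals. They proved that it recovers the coordinates when each node has few outliers relative to the connectivity of the graph, and also under a random model on the clique. In their random model, maximum likelihood is an instance of (1) with asymmetric intervals and hard constraints. Their analysis leaves open how well an efficient algorithm can select the inliers when nothing is assumed about the graph or the data.

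An interval is the intersection of at most two half-lines. So (1) is a system of *difference constraints*

$$x_v-x_u\le w_e,\qquad e=(u,v)\in\mathcal E, \tag{2}$$

in which violating $e$ costs $c_e$. A subsystem is solvable exactly when its digraph has no negative cycle. We call an arc set *feasible* if it meets every negative cycle, and write OPT for the least cost of a feasible set.

The natural relaxation covers the negative cycles fractionally, and it has a linear gap. Take a chain of $2k$ links. Each link consists of an arc of weight 0 and cost 1, parallel to an undeletable arc of weight 1. Close the chain with an undeletable arc of weight $-k$. Deleting a $1/k$ fraction of every cheap arc covers all negative cycles at cost 2, while $\mathrm{OPT}=k$.

This paper shows that the problem can nevertheless be approximated within $O(m^\varepsilon)$ in polynomial time, for every fixed $\varepsilon>0$ (Theorem 3.1). The algorithm rounds local distributions over coordinates. Its main step repeatedly subtracts the coordinate of a nearby node. This preserves difference constraints and makes large values rare, so that a large jump can be confined to a small part of the graph.

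### 1.1 Related Work

For general linear measurements, minimizing the number of violated relations admits a ratio of $n+1$ and is very hard to approximate [3]. Antonante et al. [2] show that, for general measurement models and under a standard complexity assumption, even quasi-polynomial algorithms cannot reject outliers within a factor $2^{\Omega(\log^{1-\delta}m)}$. Theorem 3.1 shows that translation synchronization escapes this barrier.

Problem (2) has mainly been studied in parameterized complexity, as negative directed feedback arc set [6] and as the repair of simple temporal networks [7]. We know of no earlier ratio $n^{1-\Omega(1)}$ for it. Two special cases have much better ratios than ours: $O(\log n\log\log n)$ when all weights are $-1$ [8, 9], and $O(\log n)$ for exact equations, by the method of [10].

Another special case is length-bounded edge cut, for which Baier et al. [4] obtained $O(n^{2/3})$. Lee [5] ruled out constant ratios for it under the Unique Games Conjecture, and asked whether better algorithms exist. The chain above is a variant of the gap examples in those papers.

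Several of our tools are borrowed:

- the Sherali–Adams relaxation [11], region growing [12, 8] and weight scaling [13];
- the combination of scaling with directed decompositions [14];
- padded balls and layered copies from negative-weight shortest paths [15, 16], on which Lemma 3.3 is modelled;
- charging to the smaller side, from decremental decompositions [17];
- running a rounding algorithm inside the ellipsoid method [18, 19].

The new ingredients are the rounding in Lemma 3.1, its use to remove all negative cycles, and the contraction that removes the dependence on the weights.

### 1.2 Notation

Logarithms are binary. For (2), $m$ denotes the number of arcs. We assume that $n\le 2m$ and that $m$ exceeds an absolute constant. Fix an integer $1\le d\le\sqrt{\log m/\log\log m}$ and put

$$\Gamma=m^{1/d}(\log m)^d .$$

Let $Q$ and $\lambda$ be $m^{1/d}$ and $\log^2m$, rounded up to powers of two. Then $Q\ge\lambda^8$. For a potential $\pi$ on the vertices, the reduced weight of $e=(u,v)$ is $w^\pi_e=w_e+\pi_u-\pi_v$.

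Arcs will carry numbers $y_e\ge0$, which act as deletion probabilities. For a vertex set $U$, let $\operatorname{vol}(U)$ be the sum of $c_ey_e$ over the arcs inside $U$. Let $\deg(v)$ be the same sum over the arcs at $v$, and let $\deg(U)=\sum_{v\in U}\deg(v)$.

A loop-free directed multigraph is *moderate* if, for some $N=m^{O(1)}$:

- its size and its volume are at most $N$;
- every arc with $y_e\ne0$ has $y_e\ge1/N$ and $c_ey_e\ge1$.

Arcs with $y_e=0$ are never deleted. Constants hidden in a conclusion depend only on those hidden in its hypotheses. "Compute" means deterministically, in time $m^{O(d)}$ times a polynomial in the bit length.

## 2 Algorithm

A *$k$-local system* assigns a finitely supported law on $\mathbb R^T$ to every set $T$ of at most $k$ vertices, consistently under marginalization. We write it as a family of random variables $x_v$, any $k$ of which have a joint law. It *fits* $(w,y)$ if

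$$\Pr[x_v-x_u>w_e]\le y_e\qquad\text{for every arc } e=(u,v). \tag{3}$$

When the values lie in a given set of size $m^{O(1)}$, finding such a system is a linear program of size $m^{O(k)}$. Below, a *local system* has $k$ equal to a sufficiently large constant multiple of $d$, and tables of size $m^{O(d)}$.

We use two simple facts. First, for a fixed vertex $o$, functions of $(x_v,x_o)$ form a $(k-1)$-local system. Second, induction on triples extends (3) to every walk $P$ from $u$ to $v$:

$$\Pr[x_v-x_u>w(P)]\le y(P). \tag{4}$$

**Proposition 2.1** *Let $\mathcal G$ be moderate, with integer weights $w$ and all $y_e>0$. Given a local system with $|x_v|\le m^{O(1)}$ that fits $(w,y)$, one can compute a feasible set of cost at most $\Gamma^{O(1)}\operatorname{vol}(\mathcal G)$.*

*Proof.* See Appendix B.3.

For integer weights $|w_e|\le W$ with $W$ large, Algorithm 1 proceeds from coarse scales to fine ones. It maintains a deleted set $F$, a potential $\pi$, and a partition of the vertices into *blocks*. Two vertices of a block are *$(\theta',g)$-linked* if they lie on a closed walk inside the block that avoids $F$, has $y$-length at most $\theta'$, and has weight at most $g$. Put

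$$\theta=1/100,\qquad \kappa=4n^2+m^4,\qquad \Delta_j=W/(\kappa+1)^j .$$

---

**Algorithm 1** Round$(y)$

1. Set $F\leftarrow\{e:y_e\ge1/2\}$ and $\pi\leftarrow0$. Start with a single block.

**for** $j=0,1,\dots$ **while** $n\Delta_j\ge1$, do step 2, and then steps 3–5 for each block:

2. Split the blocks, adding arcs to $F$, until any two vertices of a block are $(4\theta,2n^2\Delta_j)$-linked.
3. Choose a vertex $o$ that is $(4\theta,2n^2\Delta_{j+2})$-linked to the most vertices. The *core* $C$ consists of the vertices that are $(8\theta,4n^2\Delta_{j+2})$-linked to $o$.
4. Solve (3) on the surviving arcs of the block, with weights $\bar w=\lceil w^\pi/\Delta_{j+2}\rceil$ and integer values in $[-n(\kappa+1)^2,0]$. If there is no solution, **return** a separating inequality.
5. Contract $C$, apply Proposition 2.1, and update $F$ and $\pi$.

**Output:** $F$.

---

Appendix C specifies steps 2 and 5 in full.

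**Proposition 2.2** *Suppose that $c_e\in[m^4,m^8]$ and that each $y_e\le2$ is a positive multiple of $m^{-4}$. Algorithm 1 computes one of the following:*

- *a feasible set of cost at most $\Gamma^{O(1)}\,c\cdot y$;*
- *an inequality $a\cdot y'\ge b$ with $a\ge0$ that fails at $y$ and holds at the indicator of every feasible set.*

*Proof.* See Appendix C.

**Remark 2.1** Without the contraction, each of the $O(\log nW)$ rounds could pay for the whole graph. With it, each vertex is charged in only $O(\log n)$ rounds.

## 3 Analysis of the Algorithm

Section 3.1 derives the approximation guarantee. Section 3.2 states the three steps behind Proposition 2.1.

### 3.1 Approximation Guarantee

**Theorem 3.1** *Consider $m$ difference constraints with rational weights, and with costs that are positive rationals or $\infty$. Suppose that $\mathrm{OPT}<\infty$, and let $1\le d\le\sqrt{\log m/\log\log m}$ be an integer. A deterministic algorithm finds an assignment whose violated constraints cost at most*

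$$\big(m^{1/d}\log^dm\big)^{O(1)}\cdot\mathrm{OPT}.$$

*Its running time is $m^{O(d)}$ times a polynomial in the input length.*

A large constant $d$ gives the ratio $O(m^\varepsilon)$ in polynomial time. The largest $d$ gives $\exp(O(\sqrt{\log m\log\log m}))$ in quasi-polynomial time.

*Proof.* Loops are handled separately, and the weights can be scaled to integers. Bellman–Ford detects the case $\mathrm{OPT}=0$, and it turns any feasible set into an assignment.

Let $F^*$ be optimal, and guess its largest cost $Z$. Then $Z\le\mathrm{OPT}\le mZ$. Move every cost to the nearest point of $[Z/m,m^3Z]$. Now $c(F^*)\le2\,\mathrm{OPT}$ and $m^{-4}\sum_ec_e\le Z$. Choose the unit of cost so that $Z=m^5$.

For $B=Z,2Z,4Z,\dots$ up to $8mZ$, run the ellipsoid method [19] on $\{\hat y\in[0,2]^{\mathcal E}:c\cdot\hat y\le B\}$. When a query point lies in this set, round it up to a vector $y$ of positive multiples of $m^{-4}$, and run Algorithm 1. We have $c\cdot y\le B+Z$. A returned inequality also separates $\hat y$, because $a\ge0$.

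Suppose that $B\ge c(F^*)+Z$. Then no cut removes a point of the cube $\mathbf 1_{F^*}+[0,m^{-4}]^{\mathcal E}$, so a feasible set is returned within polynomially many steps. The first such $B$ is at most $6\,\mathrm{OPT}$. The set found for it has modified cost at most $\beta\,\mathrm{OPT}$, with $\beta=\Gamma^{O(1)}$.

If $\beta<m^2$, this set contains no arc whose cost was lowered, so its true cost is no larger. If $\beta\ge m^2$, the feasible set $\{e:c_e\le Z\}$ already meets the bound. Output the cheapest feasible candidate. □

### 3.2 Rounding a Local System

The first lemma is the central one. It turns a gain in expectation into a lower bound on the length of every surviving walk.

**Lemma 3.1** *Let $\mathcal G$ be moderate, with lengths $\ell\ge0$. Let $z$ be a local system with $|z_v|\le h$ that fits $(\ell,y)$. For some $A=\Gamma^{O(1)}$, one can compute a set $F$ with $c(F)\le A\operatorname{vol}(\mathcal G)$ and the following property. Every walk in $\mathcal G-F$ from $u$ to $v$ with $\mathbb Ez_v-\mathbb Ez_u\ge h/\lambda^2$ has length at least $h/A$.*

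*Proof.* See Appendix A.

The loss in length can be traded for cost, by applying the lemma repeatedly to reduced weights.

**Lemma 3.2** *Let $\mathcal G$ be moderate, with weights $\omega$, and let $H>0$. Suppose that every walk has weight at least $-m^{O(1)}H$. Let $x$ be a local system that fits $(\omega,y)$, with $\Pr[|x_v|>H]\le1/10$ for all $v$. At cost $\Gamma^{O(1)}\operatorname{vol}(\mathcal G)$, one can compute a set $F$ such that every walk in $\mathcal G-F$ has weight at least $-8H$.*

*Proof.* See Appendix B.1.

The graph in Lemma 3.2 has no negative cycle. To treat a general graph, we unroll it into layers that have already been repaired.

**Lemma 3.3** *Let $\mathcal G$ be moderate, with weights $w\ge-1$ and all $y_e>0$. Let $x$ be a local system with $|x_v|\le m^{O(1)}$ that fits $(w,y)$. At cost $\Gamma^{O(1)}\operatorname{vol}(\mathcal G)$, one can compute a set $F$ such that $\mathcal G-F$ has no negative cycle for the weights $w+1/2$.*

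*Proof.* See Appendix B.2.

## 4 Applications

In this section, $\alpha$ denotes the ratio of Theorem 3.1 for the system of constraints being constructed.

### 4.1 Unimodal Losses

Consider losses $\rho_{ij}:\mathbb R\to[0,\infty]$ with $\rho_{ij}(0)=0$, and let $L(x)=\sum\rho_{ij}(x_i-x_j-t_{ij})$. Call a loss *explicitly unimodal* if, for each rational $s\ge0$, one can find in polynomial time a closed interval $I(s)$ with rational or infinite ends such that

$$\{\rho\le s\}\subseteq I(s)\subseteq\{\rho\le2s\}.$$

No symmetry, continuity or growth condition is required.

**Theorem 4.1** *Let the measurements be rational and the losses explicitly unimodal. Suppose that $\min L$ is attained, and is either zero or in $[2^{-b},2^b]$ for a given $b$. With $O(b)$ calls to Theorem 3.1, each on $O(m\log m)$ constraints, one finds $x$ with $L(x)=O(\alpha)\min L$.*

*Proof.* The intervals $I(0)$ settle the case $\min L=0$. Otherwise, try every power of two $Z\in[2^{-b},2^b]$. Put $J=\lceil\log m\rceil$ and $s_k=2^kZ/m$ for $0\le k\le J$. Require each residual to lie in $I(s_k)$, at cost $s_k$ for $k<J$ and at cost $\infty$ for $k=J$. Skip $Z$ if the hard constraints are unsolvable.

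Let $x$ violate constraints of finite total cost $V$. For a given measurement, let $k$ be the least level that $x$ satisfies. Its loss is at most $2s_k$. This equals $2Z/m$ if $k=0$, and four times a paid cost otherwise. Hence $L(x)\le2Z+4V$. Return the candidate for which this bound is smallest.

One trial has $\min L\le Z\le2\min L$. In that trial, a minimizer violates level $k$ only where its loss exceeds $s_k$, so it pays at most $2\min L$. The call therefore returns $V\le2\alpha\min L$. □

The theorem covers the truncated least squares losses $\gamma_{ij}\min(r^2,\delta_{ij}^2)$ with positive rational parameters. Their optimum is the value of a rational least squares problem plus a rational constant, so it has polynomial bit length.

In the biased model of [1], the noise is $pU[-\sigma,\sigma]+(1-p)U[-a,b]$. Suppose that $0<p<1$ and $0<\sigma\le\min(a,b)$. Maximum likelihood then minimizes the number of implied noise values outside $[-\sigma,\sigma]$, subject to all of them lying in $[-a,b]$. For rational data, Theorem 3.1 approximates that number on every graph.

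### 4.2 Recovery on Arbitrary Graphs

Let $D_k(u,v)$ be the largest hop distance between $u$ and $v$ that can be created by deleting at most $k$ edges of the observation graph.

**Corollary 4.1** *Suppose that all but $k$ of the rational measurements are within a known rational $\sigma>0$ of the true differences. Without knowing $k$, the algorithm returns $\hat x$ such that, for all $u,v$,*

$$|(\hat x_u-\hat x_v)-(x^{gt}_u-x^{gt}_v)|\le2\sigma D_{(\alpha+1)k}(u,v).$$

*Every estimator has worst-case error at least $\sigma D_k(u,v)$.*

*Proof.* Use unit costs and the intervals $[-\sigma,\sigma]$. On all but $(\alpha+1)k$ edges, both $\hat x$ and $x^{gt}$ have residual at most $\sigma$. Sum along a shortest path of such edges.

For the lower bound, let $F$ attain $D_k(u,v)$ and take $t=0$. For every $T>0$, both vectors $\pm\sigma\min(\operatorname{dist}_{\mathcal G-F}(u,\cdot),T)$ are admissible ground truths. □

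### 4.3 Length-Bounded Cuts

Consider deleting a cheapest set of edges so that the distance from $s$ to $t$ becomes at least $L$. Add an undeletable arc from $t$ to $s$ of weight $-L$, and replace each undirected edge by two opposite arcs. Theorem 3.1 then gives a polynomial-time $O(m^\varepsilon)$-approximation. It holds in directed and undirected graphs, with arbitrary nonnegative rational lengths and positive rational costs. This answers the question of [5] for length-bounded edge cut.

**Remark 4.1** Unless P = NP, no finite ratio is possible for general multimodal losses, or for (1) on the circle. A graph is 3-colorable exactly when its nodes can be placed in $[0,2]$ with adjacent nodes at distance at least 1. It is also 3-colorable exactly when they can be placed on the circle with adjacent angles differing by $\pi$, up to $\pi/3$. In both settings it is therefore NP-hard to decide whether the optimum is zero.

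## 5 Conclusions and Future Work

On every graph, outliers in 1D translation synchronization can be rejected in polynomial time within a factor $O(m^\varepsilon)$ of the optimum, with the thresholds kept exact. The algorithm solves large linear programs, and we report no experiments. It remains open whether a subpolynomial ratio for (1) is possible in polynomial time, and whether a polylogarithmic ratio is possible in quasi-polynomial time.

## A Proof of Lemma 3.1

Scale so that $h=1$. Since $\ell\ge0$, it suffices to treat simple paths. Let $D$ be the least integer with

$$24QN^2(64\lambda^3/Q)^D\le1. \tag{5}$$

As $64\lambda^3\le\sqrt Q$, we have $D=O(d)$. Put $\ell_0=N(\lambda/Q)^D$. The *padded length* of a path is its length under $\ell+\ell_0$.

### A.1 The recursion

A call has arguments $(U,z,h,\varphi,r,j)$, which satisfy three conditions:

- $z$ is a $(j+2)$-local system on $U$ that fits $(\ell,y)$;
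- $|z_v|\le h$ and $\Pr[z_v\ne0]\le\varphi$ for all $v\in U$;
- $\varphi h=(\lambda/Q)^{D-j}$, and $r\le32Q$ is a power of two.

We allow $\varphi>1$. The first call is on all the vertices, with $h=\varphi=r=1$ and $j=D$.

Write $f(v)=\mathbb Ez_v$. The *gain* of a path is $f$ at its end minus $f$ at its start. Every arc $e=(u,v)$ inside $U$ satisfies

$$\mathbb E(z_v-z_u)_+\le2\varphi\ell_e+2hy_e. \tag{6}$$

If $j=0$ and $\varphi\le1/N$, delete all arcs inside $U$ with $y_e>0$. If $j=0$ and $\varphi>1/N$, do nothing. If $j\ge1$, put $a=\varphi h/Q$ and take the following steps.

1. **Threshold.** Delete the arcs inside $U$ with $y_e>\varphi/(12Q)$.

2. **Bands.** Band $i$ is $\{v\in U:ia<f(v)\le(i+1)a\}$. Let $\bar r=\min(r,Q/(2\lambda^2))$. Keep the bands in the residue class modulo $\bar r$ whose volumes have the least sum. That sum is at most $\operatorname{vol}(U)/\bar r\le64\lambda^2\operatorname{vol}(U)/r$.

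3. **Patches.** Let $\delta(u,v)=\mathbb E|z_u-z_v|$, which is a pseudometric. Exhaust each kept band as follows. Pick a remaining vertex $o$, and let $B_t$ consist of the remaining vertices of the band with $\delta(v,o)\le4at$. Take the first $t\ge0$ with $\operatorname{vol}(B_{t+1})\le2\operatorname{vol}(B_t)$. Record the *patch* $P=B_{t+1}$ with center $o$, and remove $B_t$.

4. **Recentering.** For each patch, each sign and each $r'\in\{1,2,4,\dots,32Q\}$, put
$$h'=\frac{r'h}{32Q},\qquad\varphi'=\frac{\lambda a}{h'},\qquad z'_v=\pm\min\{(\pm(z_v-z_o)-h')_+,\,h'\}.$$
Call $(P,z',h',\varphi',r',j-1)$.

In step 3 we have $t\le\log N+1$, so a patch has radius at most $\lambda a$. The removed balls are disjoint, so the volumes of the patches sum to at most $128\lambda^2\operatorname{vol}(U)/r$.

The new calls satisfy the three conditions. For fixed $z_o$, the map $z_v\mapsto z'_v$ is nondecreasing and 1-Lipschitz, so $z'$ fits $(\ell,y)$. Markov's inequality gives $\Pr[z'_v\ne0]\le\lambda a/h'$. Finally, $\varphi'h'=(\lambda/Q)\varphi h$. There are at most $(N\lambda)^{D+1}$ calls in all.

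### A.2 Cost

We claim that a call and its descendants delete arcs of cost at most

$$\alpha_j\operatorname{vol}(U)/(r\varphi),\qquad\alpha_j=384Q^2(5\lambda^2)^j.$$

The deletions at $j=0$, and those in step 1, cost at most $12Q\operatorname{vol}(U)/\varphi\le384Q^2\operatorname{vol}(U)/(r\varphi)$.

Each patch has $2(6+\log Q)\le\lambda$ children, and $r'\varphi'=32\lambda\varphi$. By induction, the children cost at most

$$\lambda\cdot\frac{\alpha_{j-1}}{32\lambda\varphi}\cdot\frac{128\lambda^2\operatorname{vol}(U)}r=4\lambda^2\alpha_{j-1}\frac{\operatorname{vol}(U)}{r\varphi}.$$

Adding the two bounds proves the claim.

### A.3 Length

We claim that every surviving simple path in $U$ with gain at least $\varphi h/\lambda^2$ has padded length at least

$$h/(rS_j),\qquad S_j=12Q(64\lambda^2)^j.$$

Let $j=0$. If $\varphi\le1/N$, every surviving arc has $y_e=0$, and (6) shows that the length is at least $h/(2\lambda^2)$. Otherwise $h<\ell_0$, and the path has at least one arc. Both cases give the claim.

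Let $j\ge1$. If the path has an arc with $\ell_e>h/(12Q)$, we are done. Otherwise, (6) and step 1 show that each of its arcs satisfies

$$\mathbb E(z_v-z_u)_+\le a/3. \tag{7}$$

The gain is at least $(Q/\lambda^2)a$. So the path starts below and ends above at least $Q/(2\lambda^2)$ consecutive bands. Since $\bar r$ divides $Q/(2\lambda^2)$, at least $Q/(2\lambda^2r)$ of these bands are kept.

Fix one of them. Take the first vertex of the path above the band, and the last earlier vertex below it. By (7), the vertices strictly between these two form a subpath $R$ inside the band, with gain more than $a/3$. Each arc of $R$ has

$$\delta(u,v)=2\,\mathbb E(z_v-z_u)_+-(f(v)-f(u))<2a.$$

Consider the first removed ball $B_t$ that meets $R$, with patch $P$ and center $o$. All of $R$ was still present at that time. Define

$$f^+(v)=\mathbb E(z_v-z_o)_+,\qquad f^-(v)=-\mathbb E(z_o-z_v)_+ .$$

Then $2f^\pm=f-f(o)\pm\delta(\cdot,o)$. We show that one of $f^\pm$ increases by at least $a/6$ along a subpath of $R$ inside $P$.

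- If $R\subseteq P$, this follows from $f^++f^-=f-f(o)$.
- Otherwise, some subpath of $R$ inside $P$ has one end in $B_t$ and its other end next, on $R$, to a vertex outside $P$. Along this subpath, $\delta(\cdot,o)$ changes by more than $2a$, while $f$ decreases by less than $a$. If $\delta(\cdot,o)$ rises, then $f^+$ increases by more than $a/2$. If it falls, then $f^-$ does.

Let $h_0=h/(32Q)$. For $0\le s\le2h$,

$$s=\min(s,h_0)+\sum_{h'}\min\{(s-h')_+,h'\},$$

where $h'$ runs over the values in step 4. Apply this to $s=(\pm(z_v-z_o))_+$. Since $\Pr[z_v\ne z_o]\le2\varphi$, the first term has expectation in $[0,a/16]$. So in some child call, the subpath has gain at least

$$\frac{a/6-a/16}{6+\log Q}\ge\frac a\lambda=\frac{\varphi'h'}{\lambda^2}.$$

By induction, its padded length is at least $h'/(r'S_{j-1})=h/(32QS_{j-1})$. Subpaths in different bands are disjoint. Summing over the kept bands gives $h/(64\lambda^2rS_{j-1})$, which proves the claim.

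For the first call, the true length is therefore at least $1/S_D-N\ell_0$. By (5), this is at least $1/(2S_D)$. The lemma holds with $A=\max(\alpha_D,2S_D)=\Gamma^{O(1)}$. □

## B Proofs of Lemmas 3.2 and 3.3 and Proposition 2.1

### B.1 Proof of Lemma 3.2

In the current graph, let $\pi_v\le0$ be the least weight of a walk ending at $v$, and let $\Delta=-\min_v\pi_v$. Suppose that $\Delta>8H$. The lengths $\ell=\omega^\pi$ are nonnegative. Let $z_v$ be $x_v-\pi_v$ clipped to $[0,\Delta]$. This system fits $(\ell,y)$, so we can apply Lemma 3.1 with $h=\Delta$.

Let $P$ be a surviving walk from $u$ to $v$ with $\omega(P)\le-7\Delta/8$. Since $\pi_v\le\pi_u+\omega(P)$, we have $\pi_u\ge-\Delta/8$ and $\pi_v\le-7\Delta/8$. Hence each of the events $z_u\le\Delta/4$ and $z_v\ge3\Delta/4$ has probability at least $0.9$. It follows that

$$\mathbb Ez_v-\mathbb Ez_u\ge0.675\Delta-0.35\Delta\ge\Delta/\lambda^2.$$

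Therefore $\omega(P)=\ell(P)-\pi_u+\pi_v\ge\Delta/A-\Delta$.

Since $A\ge8$, the new value of $\Delta$ is at most $(1-1/A)\Delta$. After $O(A\log m)$ repetitions it is at most $8H$. The total cost is $O(A^2\log m)\operatorname{vol}(\mathcal G)$. □

### B.2 Proof of Lemma 3.3

Put $s_e=w_e+2\ge1$, and let $A$ be the factor of Lemma 3.1 for subgraphs of $\mathcal G$. A call $(X,H)$ comes with an *anchor* vertex $o$ such that

$$\Pr[|x_v-x_o|>H]\le1/10\qquad\text{for all }v\in X. \tag{8}$$

The first call is on all the vertices, with $H=m^{O(1)}$. We prove that a call of height $t$ in the recursion tree leaves no negative cycle inside $X$ for the weights $w+(t+1)s/\lambda$.

**Leaves.** If $X$ contains no arc, there is nothing to do. If $H\le1/(2\lambda)$, delete the arcs with $w_e<-2H$. By (8) they have $y_e\ge4/5$, so they cost $O(\operatorname{vol}(X))$. Every other arc has $w_e+s_e/\lambda\ge0$.

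**Decomposition.** Otherwise let

$$K(u,v)=\mathbb E\min\{(x_v-x_u)_+,H\}.$$

This function satisfies the triangle inequality. Call $u\in X$ *out-light* if at most half of the vertices $v\in X$ have $K(u,v)\le H/100$. Define *in-light* in the same way using $K(v,u)$. In this call, $\deg$ is computed in the graph induced on $X$.

Start with $R_1=X$. Suppose that $R_i$ contains an out-light vertex $u$, and consider the balls

$$\{v\in R_i:K(u,v)\le kH/\lambda^2\},\qquad k=0,1,\dots$$

Let $B_i\subseteq P_i$ be the first two consecutive balls with $\deg(P_i)\le(1+1/\lambda)\deg(B_i)$. They occur within $O(\lambda\log m)\le\lambda^2/100$ steps, so $|P_i|\le|X|/2$.

Apply Lemma 3.1 to the arcs inside $R_i$ whose tails lie in $P_i$, with lengths $s$ and with $z_v=\min\{(x_v-x_u)_+,H\}$. This costs at most $A\deg(P_i)$. Call a walk *short* if its $s$-length is less than $H/A$. A surviving short walk inside $R_i$ now stays in $P_i$ from its first visit to $B_i$ onward.

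For an in-light vertex $u$, do the same with $K(v,u)$, with the arcs whose heads lie in $P_i$, and with $z_v=-\min\{(x_u-x_v)_+,H\}$. A surviving short walk inside $R_i$ then stays in $P_i$ up to its last visit to $B_i$.

In either case, set $R_{i+1}=R_i\setminus B_i$. Continue until the remaining set $Y$ has no light vertex.

For $u,v\in Y$, the out-ball of $u$ and the in-ball of $v$ of radius $H/100$ intersect in $X$. Hence $K(u,v)\le H/50$. The same holds for $K(v,u)$, and Markov's inequality gives $\Pr[|x_u-x_v|>H/2]\le2/25$.

Recurse on $(Y,H/2)$, with any vertex of $Y$ as anchor. Recurse also on each $(P_i,H)$, with the old anchor. Since $\operatorname{vol}\le\deg/2$, with equality for $X$,

$$\operatorname{vol}(Y)+\sum_i\operatorname{vol}(P_i)\le(1+1/\lambda)\operatorname{vol}(X). \tag{9}$$

**Unrolling.** By induction, the surviving graphs on $Y$ and on the $P_i$ have no negative cycle for $\omega=w+ts/\lambda$. We arrange them in a list of *pieces*. Begin with the graph on $Y$, and treat the indices $i$ in decreasing order.

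- In the out-light case, append each surviving arc with head in $B_i$ as a piece of its own. Then append the graph on $P_i$.
- In the in-light case, prepend each surviving arc with tail in $B_i$ as a piece of its own. Then prepend the graph on $P_i$.

Say that a walk *follows* a list if it can be cut into consecutive segments that lie in pieces occurring in that order. Every surviving short walk inside $R_i$ follows the list as it stands after index $i$. To see this, use downward induction on $i$. If the walk avoids $B_i$, it lies in $R_{i+1}$. If it meets $B_i$ in the out-light case, then it either lies in $P_i$ or consists of a walk in $R_{i+1}$, an arc into $B_i$, and a walk in $P_i$. The in-light case is symmetric.

Now append every surviving arc inside $X$ as one more piece. The list has total volume at most $5\operatorname{vol}(X)$. Repeat the whole list $T=\lceil8\lambda A\rceil$ times. Take disjoint copies of all the pieces, and join each copy of a vertex to its later copies by arcs of weight 0 with $y=0$.

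The resulting graph is moderate. Its cycles lie inside single pieces, so none is negative for $\omega$. Since $\omega\ge-1$ and $H>1/(2\lambda)$, its walks have weight at least $-m^{O(1)}H$. Give every copy of $v$ the variable $x_v-x_o$, and apply Lemma 3.2. Delete an original arc whenever one of its copies is deleted. This costs $\Gamma^{O(1)}\operatorname{vol}(X)$.

**Correctness.** Go around a surviving cycle inside $X$ forever. Cut this infinite walk greedily into minimal segments of $s$-length at least $H/A$. Each segment is a short walk followed by one arc, so it follows the list. Any $T$ consecutive segments therefore lift to a surviving walk in the unrolled graph.

Such a group of segments has $\omega$-weight at least $-8H$ and $s$-length at least $8\lambda H$. Its weight under $\omega+s/\lambda$ is thus nonnegative. This holds for every successive group, so the cycle itself is nonnegative under $\omega+s/\lambda$. The induction is complete.

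Each child halves $|X|$ or $H$, so the recursion has height $O(\log m)$. By (9), each level has volume at most $2\operatorname{vol}(\mathcal G)$. This bounds the cost, and also the number of calls that contain an arc. At the root, $(t+1)/\lambda\le1/4$. Since $w+s/4=\frac54(w+\frac25)$, no cycle is negative for $w+1/2$. □

### B.3 Proof of Proposition 2.1

Let $|x_v|\le M$ with $M\ge1$. Arcs with $w_e<-2M$ have $y_e\ge1$, so we delete them. Start with $\pi=0$ and $\Delta=2M$, and maintain $w^\pi\ge-\Delta$ on the surviving arcs.

Apply Lemma 3.3 to the weights $w^\pi/\Delta$ and the system $(x-\pi)/\Delta$. Let $q_v\in[-N\Delta,0]$ be the least weight, under $w^\pi+\Delta/2$, of a surviving walk ending at $v$. Replace $\pi$ by $\pi+q$ and halve $\Delta$. This restores the invariant.

Stop when $\Delta<1/N$, which takes $O(\log m)$ rounds. Throughout, $|\pi_v|\le4NM$, so the rescaled systems are polynomially bounded. At the end, every simple cycle has integer weight greater than $-1$. □

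## C Proof of Proposition 2.2

Here $\deg$ is computed in the input graph. Step 1 costs at most $2c\cdot y$. We maintain two invariants at the start of round $j$:

- every surviving negative simple cycle lies inside a block;
- every surviving arc inside a block has $w^\pi_e\ge-\Delta_j$.

Once $n\Delta_j<1$, these invariants and integrality show that $F$ is feasible.

### C.1 Splitting the blocks

Call a surviving arc inside a block *tight* if $w^\pi_e\le n\Delta_j$. A negative simple cycle uses only tight arcs. Measure distances inside a block along tight arcs, with lengths $y$.

Suppose that some vertex of a block $X$ has an out-ball of radius $\theta$ with at most $|X|/2$ vertices. Among the concentric balls of radii $k\theta/\lambda$, for $0\le k\le\lambda$, there are two consecutive ones between which $\deg$ at most doubles. A uniformly random radius between these two cuts a tight arc with probability at most $\lambda y_e/\theta$, and only if its tail lies in the larger ball. So for some radius, the tight arcs leaving the ball $B$ cost $O(\lambda)\deg(B)$.

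Delete these arcs, and split $X$ into $B$ and $X\setminus B$. Both invariants are preserved. Treat in-balls symmetrically, and repeat in all blocks as long as possible.

Whenever a vertex is charged, its block halves. Over all rounds, step 2 therefore costs $O(\lambda\log n)\,c\cdot y$.

When the splitting stops, every out-ball of radius $\theta$ meets every in-ball of that radius in its block. So any two vertices of a block are joined in both directions by simple tight paths of $y$-length at most $2\theta$. They are thus $(4\theta,2n^2\Delta_j)$-linked.

The links in step 3 can be found by dynamic programming over the $y$-length, because every $y_e$ is a positive multiple of $m^{-4}$.

### C.2 Solving a block

We have $\bar w\ge-(\kappa+1)^2$. After any feasible set is removed, $\bar w$ has no negative cycle in the block. Shortest paths then give an integer solution in the range used in step 4. So (3) is solvable when $y$ is replaced by the indicator of any feasible set. If it is not solvable at $y$, Farkas' lemma gives the required inequality.

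Otherwise, let $x$ be the local system found. For each $v\in C$, fix a closed walk that links $v$ to $o$. It has at most $m^4$ arcs, so its $\bar w$-weight is at most $\kappa$. Let $p_v$ be the $\bar w$-weight of its part from $o$ to $v$. Applying (4) to both parts of the walk gives

$$\Pr\big[x_v-x_o\notin[p_v-\kappa,p_v]\big]\le8\theta. \tag{10}$$

Set $p_v=0$ outside $C$, and put $w'_e=\bar w_e+p_u-p_v+\kappa$.

A surviving arc inside $C$ has $y_e+16\theta<1$. Some outcome therefore satisfies this arc and places both of its ends in their intervals in (10). Hence $w'_e\ge0$, and the arc needs no further attention.

Take an odd number $k=O(\log m)$ of independent copies of the system. Let $x'_v$ be the median of the $k$ values of $x_v-x_o$. This is again a local system, and its tables can be computed by dynamic programming over counts. The median is monotone and commutes with translations, so $x'$ fits $(\bar w,ky)$. By (10) and the Chernoff bound, we can choose $k$ so that

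$$\Pr\big[x'_v\notin[p_v-\kappa,p_v]\big]\le m^{-4}\qquad(v\in C).$$

Discard the arcs inside $C$, and contract $C$ to one vertex with the constant value 0. Keep the variables $x'_v$ on the other vertices. Consider an arc with one end in $C$. It satisfies its $w'$-constraint whenever $x'$ satisfies its $\bar w$-constraint and that end lies in its interval. The new system therefore fits $(w',(k+1)y)$.

Proposition 2.1 now deletes arcs of cost $\Gamma^{O(1)}\deg(X\setminus C)$. Afterwards there is a potential $q$, constant on $C$, with $w'_e+q_u-q_v\ge0$ on all surviving arcs of the block. Replace $\pi$ on $X$ by $\pi+\Delta_{j+2}(p+q)$. The new reduced weights are at least $-(\kappa+1)\Delta_{j+2}=-\Delta_{j+1}$, which restores the second invariant.

### C.3 Total cost

Suppose that $v\in X\setminus C$ in round $j$, and that round $j+2$ takes place. Let $Y\subseteq X$ be the block of $v$ after step 2 of round $j+2$. All pairs in $Y$ are then $(4\theta,2n^2\Delta_{j+2})$-linked. They were already linked in this way in round $j$, because arcs are only deleted and the weight of a closed walk does not depend on $\pi$.

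Suppose that $|Y|>|X|/2$. By its choice, $o$ was $(4\theta,2n^2\Delta_{j+2})$-linked to more than half of $X$, and hence to some vertex of $Y$. Joining two closed walks at that vertex shows that $v\in C$, a contradiction.

So the block of $v$ halves within two rounds. Each vertex therefore lies outside the core in $O(\log n)$ rounds, and step 5 costs $\Gamma^{O(1)}\,c\cdot y$ in total. □
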